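# *Lost in Optimization*: The Worst-Case Price of a Narrow LM Head on Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Godey and Artzi (2026) argue that a language model (LM) head whose width $D$ is far below the vocabulary size $V$ harms training even when it is expressive enough. They call for optimizers or head designs that avoid this. We study the worst case for heads that read a trainable $D$-dimensional projection of frozen features. The relevant parameter is the *scale* $R$ of the target head: its largest hidden-state norm times its largest token-vector norm.

With a quadratic penalty, every second-order stationary point of the standard head is within $2R^2/D$ nats of all linear heads of scale $R$, whatever their width and whatever $V$. Under polynomial conditioning, a gap of $4R^2/D$ is reachable in polynomial time.

Our main theorem is a matching lower bound. We construct synthetic sources that a linear head of width 4 fits arbitrarily well, and that a head of scale $R$ fits to within $1/V$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, with any head design, guarantees excess loss below a constant multiple of $R^2/D$ on them. This holds for $R\gtrsim\log V$ and $R^2\le D\le\operatorname{polylog}V$, and for larger $D$ under stronger complexity assumptions.

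## 1 Introduction

The softmax bottleneck was introduced as a limit on what a language model can represent (Yang et al., 2018). Godey and Artzi (2026) propose that it also limits what training can find. They show that the logit gradient has high rank, and that most of its norm does not pass back through the head. They then attach heads of rank $D$ to a fixed backbone architecture and observe worse training as $D$ shrinks. They argue that existing nonlinear heads do not address the problem, and report three unsuccessful mitigations.

A misaligned update does not imply a higher final loss, however, and lowering the rank also lowers expressivity. Murugan (2026) raises both objections and concludes that harm to optimization has not been demonstrated. Three questions are therefore open. Can a narrow head fail to learn something that it can represent? How much loss can this cost? Can another optimizer or head design remove the cost?

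We answer these questions in the worst case, for the factorized head of their experiment with the backbone frozen. Our contributions are:

- **An upper bound without $V$.** On any data, the penalized standard head is within $2R^2/D$ of all linear heads of scale $R$ at every second-order stationary point.
- **A separation of optimization from expressivity.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are sources expressible at width 4 on which efficient training loses a constant number of nats at any given polylogarithmic width.
- **A tight rate over all optimizers and head designs.** Under the same assumption, for $R\gtrsim\log V$ and $R^2\le D\le\operatorname{polylog}V$, the best excess loss that can be guaranteed in polynomial time on our sources is $\Theta(R^2/D)$.

## 2 Theoretical Overview

This section gives the results and the ideas behind them. Appendix A contains the formal statements and Appendix B the proofs.

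**Problem Setup.** A backbone maps a context to features $\varphi\in\mathbb R^m$, and the next token is $y\in[V]$. We call the law of $(\varphi,y)$ a *source*. A *head of width $D$* computes a hidden state $h=B\varphi\in\mathbb R^D$ and predicts a distribution $g(h)$. The map $g$ is arbitrary. It may include normalization, a mixture of softmaxes, or a deep network.

The head is *linear* if $g(h)=\operatorname{softmax}(Wh+b)$. Its *scale* is then
$$\sup\|h\|\cdot\max_j\|w_j\|,$$
where $w_j$ are the rows of $W$. The *excess loss* of a head is its cross-entropy minus the conditional entropy of $y$ given $\varphi$.

### 2.1 Optimization: A Linear Head Loses at Most $O(R^2/D)$

We penalize the squared norms of the hidden state and of the observed token's vector, with strength $\lambda=2R/D$.

> **Result 1 (informal; Theorem A.1, Proposition A.2).** For every source, each second-order stationary point of the penalized width-$D$ linear head has cross-entropy at most $2R^2/D$ above that of any linear head of scale $R$, of any width. For polynomially conditioned sources, a gap of $4R^2/D$ is reachable in polynomial time.

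If a better head exists, its logits correlate with the negative logit gradient. We can write each coordinate of that head into one of the $D$ available coordinates. This gains the correlation at second order and pays for interference with what is already stored there. On average over the $D$ choices, the interference is a $1/D$ fraction of the stored energy. The penalty controls that energy, so a large gap forces a direction of negative curvature.

### 2.2 The Loss Persists Under Every Efficient Optimizer and Every Head

> **Result 2 (informal; Theorems A.4 and A.5).** For $\log V\lesssim R\lesssim V$, there is a family of sources on which linear heads of width 4 have arbitrarily small excess loss, and a linear head of width $O(\log V)$ and scale $R$ has excess loss at most $1/V$. Let $D\le\operatorname{polylog}V$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds, on all these sources, a width-$D$ head of any design with excess loss at most $10^{-7}\min(1,R^2/D)$.

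The construction resembles secret sharing. The next token depends on a number $t$. The features contain many *shares* of $t$, each hidden under noise of size about $R$. They also contain the *pads* that cancel this noise. Any one share with its two pads reveals $t$.

A narrow projection must choose which shares and pads to keep, and the same choice has to serve many contexts. We arrange that a consistent choice solves a projection game, an NP-hard problem. Random signs on the shares prevent the head from avoiding the choice by averaging.

If the game has no good solution, then in a quarter of the contexts a unit change in $t$ can be cancelled exactly by changing the normalized pads by $O(\sqrt D/R)$. The hidden state does not register this joint change. Every decoder $g$ is therefore left with a mean squared error of order at least $\min(1,R^2/D)$ on $t$.

## 3 Consequences for LM Training

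**Restoring the lost gradient does not remove the worst case.** The algorithm in Result 2 receives a complete description of the source. It can use the full logit gradient, any preconditioner or any feedback route. It can also train a wide head, which is a convex problem, and then compress it. In the stated range, none of these improves the guarantee of Result 1 by more than a constant factor.

**Bounded logits limit the damage.** A linear head of width $r$ whose logits before the bias are bounded by $z_{\max}$ can be written with scale at most $\sqrt r\,z_{\max}$. Width $D\ge2rz_{\max}^2/\varepsilon$ therefore brings every second-order stationary point within $\varepsilon$ of it (Corollary A.3). When $z_{\max}=O(\log V)$, training needs at most $O(\log^2V/\varepsilon)$ times more width than representation.

**A comparison with published measurements.** Godey and Artzi report LAMBADA perplexities after 11B tokens. From these we compute:

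| $D$ | 32 | 64 | 128 | 256 | 512 | 1024 | 2048 |
|---|---|---|---|---|---|---|---|
| $D\ln(\mathrm{ppl}_D/\mathrm{ppl}_{4096})$ | 76 | 80 | 86 | 64 | 77 | 21 | 17 |

The gap is close to $77/D$ over a sixteenfold range of widths, and falls faster afterwards. This is only suggestive, since their backbone is trained and our rate is a worst-case one.

## 4 Related Works & Discussion

**Softmax Bottleneck.** Yang et al. (2018) and Ganea et al. (2019) increase expressivity with nonlinear heads. Basri and Jacobs (2026) show that narrow linear heads can already represent the probabilities of the most likely tokens. Our width-4 head uses the circle construction from the top-1 proposition of Godey and Artzi. Murugan (2026) finds experimentally that restricting the forward head hurts more than restricting the backward pass, which is consistent with our results.

**Low-Rank Landscapes.** Zhu et al. (2021) prove a benign landscape for free features when the width exceeds the number of classes. Zhang (2022) treats overparameterized factorizations of strongly convex losses. Greedy methods with $1/D$ guarantees are due to Shalev-Shwartz et al. (2011), among others. The Hessian averaging behind Result 1 comes from the Grothendieck-type inequalities of Montanari (2016) and Mei et al. (2017). We adapt it to cross-entropy, where stationarity in the bias removes the dependence on $V$.

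**Hardness of Rank Constraints.** The closest lower bounds concern matrix completion (Hardt et al., 2014; Chawin and Haviv, 2025). Chawin and Haviv prove NP-hardness of rank $d$ versus rank of order $d/(\varepsilon^2\log(1/\varepsilon))$. They assume that $d$ is large, that $\varepsilon\ge2^{-O(d)}$ is an entrywise error, and that the completion is bounded or positive semidefinite. Guruswami et al. (2026) prove large rank gaps over finite fields. Our problem is different from these, and our bound covers average loss, unbounded weights and nonlinear decoders, with a matching algorithm.

Reductions from projection games to sparse linear problems go back to Arora et al. (1997); see also Foster et al. (2015) on variable selection. Our proof uses the reweighting lemma of Cohen et al. (2015) and the van Trees argument (Gill and Levit, 1995). We reprove both in the form needed.

**Limitations.** The hard sources are synthetic, and the constants are too weak to predict losses at current model sizes. The lower bound needs frozen features, since a trainable nonlinear backbone could compute $t$ itself. Whether a similar bound holds for linear heads with freely chosen hidden states remains open. The upper bound does apply to trained backbones, but it compares heads on the features that training produced. Neither result gives a fine-grained convergence speed.

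## 5 Conclusion

On frozen features, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, a narrow head is an optimization bottleneck even when expressivity is no obstacle. In the range that we cover, its worst-case price is $\Theta(R^2/D)$, and the penalized standard head already attains this rate. A better general guarantee must use additional structure in the data or change what happens before the projection.

## A Theoretical Analysis

### A.1 Setup: Sources, Heads and Games

A source is a law of $(\varphi,y)\in\mathbb R^m\times[V]$ with $\varphi$ bounded and $f_j:=\Pr(y=j)>0$ for all $j$. It is *$\Lambda$-regular* if
$$\|\varphi\|^2\le\Lambda,\qquad \mathbb E\,\varphi\varphi^\top\succeq I/\Lambda,\qquad \min_jf_j\ge1/\Lambda .$$
These conditions imply $V\le\Lambda$ and $m\le\Lambda^2$.

A head of width $D$ consists of $B\in\mathbb R^{D\times m}$ and a measurable map $g$ from $\mathbb R^D$ to distributions on $[V]$. With $h=B\varphi$, its loss and excess loss are
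$$\mathcal L=-\mathbb E\ln g(h)_y,\qquad \mathcal E=\mathbb E\,\mathrm{KL}\big(\Pr(y=\cdot\mid\varphi)\,\|\,g(h)\big).$$
Let $\mathcal L^*(R)$ be the infimum of $\mathcal L$ over linear heads of scale at most $R$ and arbitrary width. For linear heads of width $D$, define
$$F_\lambda(B,W,b)=\mathcal L+\tfrac\lambda2\,\Omega,\qquad \Omega=\mathbb E\|h\|^2+\mathbb E\|w_y\|^2 .$$
A point is *second-order stationary* if $\nabla F_\lambda=0$ and $\nabla^2F_\lambda\succeq0$.

A *projection game* is a bipartite multigraph without isolated vertices, with edge set $E$ and a map $\pi_e:[L]\to[L]$ on each edge $e=(v,u)$. A labeling $\ell(\cdot)$ of the vertices satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The *value* is the largest fraction of edges that one labeling satisfies.

We take $L$ to be a power of two, which can be arranged by duplicating left labels. Games with partial projections are brought to this form by first deleting each left label on which an incident projection is undefined. Deletion preserves value 1 and never increases the value.

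### A.2 The Upper Bound

**Theorem A.1 (Proof in B.1).** *Let $R>0$ and $\lambda\ge2R/D$. For every source, each second-order stationary point of $F_\lambda$ satisfies*
$$\mathcal L\le\mathcal L^*(R)+\lambda R .$$
*If $\mathbb E\,\varphi\varphi^\top\succ0$, gradient flow on $F_\lambda$ converges to such a point from almost every initialization.*

Taking $\varphi$ to be the one-hot code of the context gives the free hidden states of Godey and Artzi. The inequality also holds at any second-order stationary point of a full network, with $\mathcal L^*(R)$ computed on its current features.

**Proposition A.2 (Proof in B.2).** *Let $R\ge1$. From samples of a $\Lambda$-regular source, gradient and negative-curvature steps find a width-$D$ linear head with $\mathcal L\le\mathcal L^*(R)+4R^2/D$, in time $\operatorname{poly}(\Lambda,R,D)$ and with probability at least $0.99$.*

**Corollary A.3.** *Suppose a linear head of width $r$ has loss $\mathcal L_0$ and satisfies $|\langle w_j,h\rangle|\le z_{\max}$ for all tokens and contexts, with $z_{\max}>0$. For $\lambda=2\sqrt r\,z_{\max}/D$, each second-order stationary point of $F_\lambda$ has $\mathcal L\le\mathcal L_0+2rz_{\max}^2/D$.*

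*Proof.* Project $h$ onto the span of the $w_j$. By John's theorem, after a change of basis the symmetric convex hull of the $w_j$ lies in the unit ball and contains the ball of radius $1/\sqrt r$. In the dual basis, $\|h\|\le\sqrt r\,z_{\max}$. Apply Theorem A.1. ∎

### A.3 The Lower Bound

**Theorem A.4 (Proof in B.3–B.5).** *Take a projection game, let $V=2|E|L^2$, and let $R=12K$ for an integer $K\in[\ln V,V]$. One can construct in time $\operatorname{poly}(V)$ a $\operatorname{poly}(V)$-regular source on $V$ tokens with the following properties.*

*(a) If the game has value 1, the infimum of $\mathcal E$ over linear heads of width 4 is zero. Moreover, some linear head of width at most $16\ln V+3$ and scale at most $R$ has $\mathcal E\le1/V$.*

*(b) If the game has value below $1/(2048D^4)$, every head of width $D$ has*
$$\mathcal E\ge3\cdot10^{-7}\min(1,R^2/D).$$

A *training algorithm* is a randomized algorithm that runs in time $\operatorname{poly}(V)$ on the description of such a source. It outputs a rational matrix $B$ and a circuit for $g$, which reads $h$ rounded to polynomially many bits.

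**Theorem A.5 (Proof in B.6).** *Fix $a>0$. Let $K=K(V)$ and $D=D(V)$ be positive integers computable in time $\operatorname{poly}(V)$, with $\ln V\le K\le V$ and $D\le(\ln V)^a$ for large $V$. Let $R=12K$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no training algorithm outputs a width-$D$ head with*
$$\mathcal E\le10^{-7}\min(1,R^2/D)$$
*with probability at least $2/3$ on every source of Theorem A.4(a).*

*The range of $D$ extends in two cases:*

- *to $D\le\exp((\ln V)^{1-\varepsilon})$ for each fixed $\varepsilon\in(0,1)$, unless NP has randomized quasi-polynomial-time algorithms;*
- *to $D\le V^{c}$ for some $c>0$, if the Projection Games Conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

On the same sources, Proposition A.2 gives $\mathcal E\le1/V+4R^2/D$, which is at most $5R^2/D$ for $D\le V$. So for $D\ge R^2$ in these ranges, the best efficient guarantee lies between $10^{-7}R^2/D$ and $5R^2/D$, although the infimum over width-$D$ heads is zero. Choosing $K\ge\sqrt D$ gives the constant loss mentioned in the introduction.

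## B Proofs

### B.1 Theorem A.1

Let $p=\operatorname{softmax}(Wh+b)$ and $P=\mathbb E\,p$. For a logit vector $z$ depending on $\varphi$, write $G(z)=\mathbb E\langle p-e_y,z\rangle$.

Fix a competing head $(B^*,W^*,b^*)$ of scale at most $R$, with hidden state $h^*$ and loss $\mathcal L_0$. Rescale its two factors so that $\|h^*\|^2\le R$ and $\|w_j^*\|^2\le R$. Cross-entropy is convex in the logits, so
$$\mathcal L-\mathcal L_0\le G(Wh)-G(W^*h^*)+\langle P-f,\,b-b^*\rangle. \tag{1}$$
Differentiating in $b$, and along the scaling direction $(B,W,0)$, gives
$$\nabla_bF_\lambda=P-f,\qquad \langle\nabla F_\lambda,(B,W,0)\rangle=2G(Wh)+\lambda\Omega. \tag{2}$$

Let $\Delta_{kl}$ be the direction that adds row $l$ of $B^*$ to row $k$ of $B$, and column $l$ of $W^*$ to column $k$ of $W$. The step $\tau\Delta_{kl}$ changes logit $j$ by
$$\tau(w_{jk}h_l^*+w_{jl}^*h_k)+\tau^2w_{jl}^*h_l^* .$$
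Hence
$$\nabla^2F_\lambda[\Delta_{kl},\Delta_{kl}]=\mathbb E\operatorname{Var}_{j\sim p}(w_{jk}h^*_l+w^*_{jl}h_k)+2G(W^*_{\cdot l}h^*_l)+\lambda\,\mathbb E\big[(h^*_l)^2+(w^*_{yl})^2\big].$$
The variance is at most $2\sum_jp_j\big(w_{jk}^2(h_l^*)^2+(w_{jl}^*)^2h_k^2\big)$. Summing over $l$ and averaging over $k$,
$$\frac1D\sum_{k,l}\nabla^2F_\lambda[\Delta_{kl},\Delta_{kl}]\le\frac{2R}D\Big(\mathbb E\|h\|^2+\sum_jP_j\|w_j\|^2\Big)+2G(W^*h^*)+2\lambda R. \tag{3}$$

At a second-order stationary point, (2) gives $P=f$ and $G(Wh)=-\lambda\Omega/2$. The bracket in (3) then equals $\Omega$, and the left side is nonnegative. So $-G(W^*h^*)\le R\Omega/D+\lambda R$. By (1),
$$\mathcal L-\mathcal L_0\le\lambda R+\Big(\frac RD-\frac\lambda2\Big)\Omega\le\lambda R .$$

For the second claim, note that $\Omega$ is bounded on a sublevel set of $F_\lambda$, and hence so are $B$ and $W$. Considering the token with the smallest bias gives
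$$\mathcal L\ge\min_jf_j\cdot\Big(\max_jb_j-\min_jb_j-2\sup\|Wh\|_\infty\Big). \tag{4}$$
Gradient flow preserves $\sum_jb_j$, so its trajectories are bounded.

Since $\varphi$ is bounded, $F_\lambda$ is real analytic. By Łojasiewicz's theorem, a bounded gradient trajectory of an analytic function converges to a critical point.

The time-one map of the flow has an everywhere invertible Jacobian, equal to $\exp(-\nabla^2F_\lambda)$ at critical points. For such a map, the set of initial points that converge to a fixed point with an eigenvalue of modulus above 1 has measure zero (Lee et al., 2019). So the limit is second-order stationary for almost every initialization. ∎

### B.2 Proposition A.2

Take $\lambda=3R/D$, and write "poly" for quantities bounded by a fixed polynomial in $\Lambda,R,D$. We work in the sublevel set $F_\lambda\le F_\lambda(0)=\ln V$. There,
$$\|B\|_F^2+\|W\|_F^2\le\Lambda\Omega\le\mathrm{poly},$$
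and (4) bounds the centered bias by poly. Only competitors with $\mathcal L_0\le\ln V$ matter, so (4) bounds their centered biases as well.

*Approximate stationarity suffices.* Suppose $\|\nabla F_\lambda\|\le\zeta$ and $\nabla^2F_\lambda\succeq-\zeta I$, where $\zeta\le1/(2\Lambda)$. Then $P_j\le\frac32f_j$, so the bracket in (3) is at most $\frac32\Omega$. The left side of (3) is at least
$$-\zeta\big(\|B^*\|_F^2+\|W^*\|_F^2\big)\ge-2\zeta\Lambda R .$$
Combining (1)–(3),
$$\mathcal L-\mathcal L_0\le\lambda R+\Big(\frac{3R}{2D}-\frac\lambda2\Big)\Omega+\zeta\cdot\mathrm{poly}=\frac{3R^2}D+\zeta\cdot\mathrm{poly}.$$
This is at most $4R^2/D$ for some $\zeta=1/\mathrm{poly}$.

*Reaching it.* Within distance 1 of the sublevel set, the first three derivatives of the per-sample objective are bounded by some $M=\mathrm{poly}$, with $M\ge1$. Start at 0. In each round, estimate the gradient and Hessian from fresh samples to accuracy $\zeta^2/(96M)$ in norm, and do the following.

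1. If the estimated gradient has norm above $\zeta/2$, move a distance $\zeta/(4M)$ against it.
2. Otherwise, if the estimated Hessian has an eigenvalue below $-\zeta/2$, move the same distance along its eigenvector. Choose the sign that has nonpositive inner product with the estimated gradient.
3. Otherwise, stop.

By Taylor's theorem, each move lowers $F_\lambda$ by at least $\zeta^3/(384M^2)$. The procedure therefore stays in the sublevel set and stops after poly rounds, at a point of the required kind. By Hoeffding's inequality, poly samples per round make all estimates accurate with probability $0.99$. ∎

### B.3 Theorem A.4: Construction and Part (a)

We write $\odot$ for the entrywise product. For $\pi:[L]\to[L]$ and $z\in\mathbb R^L$, put
$$(z\circ\pi)_\ell=z_{\pi(\ell)},\qquad(\pi_*z)_k=\sum_{\ell:\,\pi(\ell)=k}z_\ell .$$
Let $\mathcal H\subset\{\pm1\}^L$ be the set of rows of a Hadamard matrix. A uniform $s\in\mathcal H$ satisfies $\mathbb E\,ss^\top=I$.

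**The source.** A *topic* is a triple $\omega=(e,s',s'')\in E\times\mathcal H\times\mathcal H$. Its sign vector is
$$s=s'\odot(s''\circ\pi_e).$$
The tokens are the pairs $(\omega,\pm)$, so $V=2|E|L^2$.

The feature vector has two blocks $X_v,Y_v\in\mathbb R^L$ for each left vertex $v$, one block $Y_u\in\mathbb R^L$ for each right vertex $u$, and a one-hot code of the topic.

To sample, draw a uniform topic $\omega$, with edge $e=(v,u)$. Independently draw $\xi=(t,\gamma,\gamma')\in\mathbb R\times\mathbb R^L\times\mathbb R^L$, with independent coordinates of density
$$\nu(x)=\tfrac{15}{16}(1-x^2)^2\quad\text{on }[-1,1].$$
Set
$$X_v=s\odot\big(t\mathbf 1+K\gamma+K\,\gamma'\circ\pi_e\big),\qquad Y_v=K\gamma,\qquad Y_u=K\gamma'. \tag{5}$$
The blocks of all other vertices are zero. The next token is $(\omega,+)$ with probability $\sigma(t)=1/(1+e^{-t})$, and $(\omega,-)$ otherwise.

**Regularity.** By symmetry, $f_j=1/V$. The density $\nu$ has mean 0 and variance $1/7$, so $\mathbb E\,\varphi\varphi^\top$ is an explicit rational matrix. Discard linearly dependent coordinates, apply Gram–Schmidt, and rescale by powers of two. This gives features $\varphi'$ with $I\preceq\mathbb E\,\varphi'\varphi'^\top\preceq4I$.

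Fix a unit vector $a$. Given the topic, $\langle a,\varphi'\rangle=c_0+\langle c,\xi\rangle$ for some $c_0,c$. Each topic has probability $2/V$, so $c_0^2+\|c\|^2/7\le2V$. By Cauchy–Schwarz, $\langle a,\varphi'\rangle^2\le28(L+1)V$. Thus $\varphi'$ defines a $28(L+1)V$-regular source, which is the one we output.

Each of $\varphi,\varphi'$ is a linear function of the other, so they admit the same heads with the same scales. We work with $\varphi$.

**Part (a).** Let $\ell(\cdot)$ satisfy every edge. Define two linear functions of the features:
$$h_1=\sum_vX_{v,\ell(v)},\qquad h_2=\sum_vY_{v,\ell(v)}+\sum_uY_{u,\ell(u)} .$$
Then $|h_1|\le3K$ and $|h_2|\le2K$. On a topic with edge $(v,u)$, equation (5) and $\pi_e(\ell(v))=\ell(u)$ give
$$s_{\ell(v)}h_1-h_2=t .$$

Choose unit vectors $q_\omega\in\mathbb R^d$ with pairwise inner products at most $\kappa<1$, and let $\mu>0$. Use the hidden state and token vectors
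$$h=(h_1,\,h_2,\,\mu q_\omega),\qquad w_{(\omega,\pm)}=\big(\pm\tfrac12s_{\ell(v)},\ \mp\tfrac12,\ q_\omega\big),$$
with zero bias. The last part of $h$ is linear in the one-hot code.

The two tokens of the true topic get logits $\mu\pm t/2$, so their odds are exact. Every other logit is at most $\frac52K+\kappa\mu$. Therefore
$$\mathcal E\le\ln\big(1+Ve^{5K/2-(1-\kappa)\mu}\big).$$

For $d=2$, take distinct points on the circle and let $\mu\to\infty$. This proves the claim for width 4.

For $d=\lceil16\ln V\rceil$, two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-d/8}\le V^{-2}$. By a union bound we can take $\kappa=1/2$. With $\mu=9K$, we get $\mathcal E\le Ve^{-2K}\le1/V$. The scale is at most $\sqrt{94}\,K\cdot\sqrt{3/2}\le12K$. ∎

### B.4 A Short List for Every Subspace

**Lemma B.1.** *For every subspace $\mathcal Y\subseteq\mathbb R^L$ of dimension at most $D$, there is a set $T(\mathcal Y)\subseteq[L]$ of size at most $32D^2$ with the following property. Fix any subspace $\mathcal X\subseteq\mathbb R^L$ of dimension at most $D$ and any $J\subseteq[L]\setminus T(\mathcal Y)$. Then, with probability at least $3/4$ over a uniform $s\in\mathcal H$,*
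$$\Big|\sum_{\ell\in J}s_\ell x_\ell\Big|\le4\sqrt D\ \operatorname{dist}(s\odot x,\mathcal Y)\qquad\text{for all }x\in\mathcal X .$$

*Proof.* **Step 1: reweighting (Cohen et al., 2015).** Write $\mathcal Y=\{(\langle r_\ell,a\rangle)_\ell:a\in\mathbb R^D\}$ and put $\theta=1/(32D)$. For $\epsilon>0$ and $c\in[0,1]^L$, let
$$\tau_\ell(c)=c_\ell\,r_\ell^\top\Big(\sum_kc_kr_kr_k^\top+\epsilon I\Big)^{-1}r_\ell .$$
The set of $c$ with all $\tau_\ell(c)\le\theta$ is compact and contains 0. Choose $c$ in it to maximize $\sum_\ell c_\ell$.

Raising $c_\ell$ does not raise $\tau_k$ for $k\ne\ell$. So $c_\ell<1$ forces $\tau_\ell=\theta$. Since $\sum_\ell\tau_\ell\le D$, the set $T=\{\ell:c_\ell<1\}$ has size at most $D/\theta=32D^2$. By Cauchy–Schwarz, for all $a$ and $\ell$,
$$c_\ell\langle r_\ell,a\rangle^2\le\theta\Big(\sum_kc_k\langle r_k,a\rangle^2+\epsilon\|a\|^2\Big).$$

Let $\epsilon\to0$ along a sequence on which $T$ is constant and $c$ converges. Put $T(\mathcal Y)=T$, and let $\Gamma=\operatorname{diag}(\sqrt{c_\ell})$ for the limiting $c$. Then $\Gamma$ is a contraction, and its diagonal entries outside $T$ equal 1. Every $z\in\Gamma\mathcal Y$ satisfies $z_\ell^2\le\theta\|z\|^2$. So the orthogonal projector $\Pi$ onto $\Gamma\mathcal Y$ has all diagonal entries at most $\theta$.

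**Step 2: the coordinates in $J$ are small.** Let $\Pi'$ project onto $\Gamma\mathcal X$. Since $\mathbb E\,ss^\top=I$,
$$\mathbb E\,\|\Pi\operatorname{diag}(s)\Pi'\|_F^2=\sum_\ell\Pi_{\ell\ell}\Pi'_{\ell\ell}\le\theta D=\tfrac1{32}.$$
By Markov's inequality, this matrix has norm at most $1/2$ with probability at least $7/8$.

Let $x_J$ be $x$ with the coordinates outside $J$ set to zero. On the event above, for all $x\in\mathcal X$,
$$\tfrac{\sqrt3}2\|x_J\|\le\tfrac{\sqrt3}2\|\Gamma x\|\le\operatorname{dist}(s\odot\Gamma x,\Gamma\mathcal Y)\le\operatorname{dist}(s\odot x,\mathcal Y).$$

**Step 3: their signed sum is small.** Let $\Pi''$ project onto $\{x_J:x\in\mathcal X\}$. Then $\mathbb E\|\Pi''s\|^2\le D$, so $\|\Pi''s\|^2\le8D$ with probability at least $7/8$. On both events,
$$|\langle s,x_J\rangle|\le\sqrt{8D}\,\|x_J\|\le\sqrt{32D/3}\ \operatorname{dist}(s\odot x,\mathcal Y).$$
This is at most the claimed bound. ∎

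### B.5 Theorem A.4(b)

Fix a head $(B,g)$ of width $D$. Let $\mathcal X_v,\mathcal Y_v,\mathcal Y_u\subseteq\mathbb R^L$ be the row spaces of the submatrices of $B$ that act on the blocks $X_v,Y_v,Y_u$. Each has dimension at most $D$. Put $T_v=T(\mathcal Y_v)$ and $T_u=T(\mathcal Y_u)$.

**Step 1: most edges are broken.** Call $e=(v,u)$ *broken* if $\pi_e(T_v)\cap T_u=\emptyset$. Give each vertex a uniform label from its list, or any label if its list is empty. An unbroken edge is satisfied with probability at least $(32D^2)^{-2}$. The value is below $1/(2048D^4)$, so more than half of the edges are broken.

**Step 2: every linear readout on a broken edge is noisy.** Fix a broken edge and write $\pi=\pi_e$. Given the topic, (5) shows that
$$h=h_\omega+t\,c+K\,C\binom{\gamma}{\gamma'}$$
for some $h_\omega,c\in\mathbb R^D$ and $C\in\mathbb R^{D\times2L}$.

For $a\in\mathbb R^D$, let $x\in\mathcal X_v$, $\beta\in\mathcal Y_v$ and $\beta'\in\mathcal Y_u$ be the corresponding blocks of $B^\top a$. With $z=s\odot x$,
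$$\langle a,c\rangle=\sum_\ell z_\ell,\qquad C^\top a=\binom{z+\beta}{\pi_*z+\beta'} .$$
Split the sum as
$$\sum_\ell z_\ell=\sum_{\ell\in\pi^{-1}(T_u)}z_\ell+\sum_{k\notin T_u}(\pi_*z)_k. \tag{6}$$

For the first term, $\pi^{-1}(T_u)$ is disjoint from $T_v$ because the edge is broken. Condition on $s''$. Apply Lemma B.1 to $\mathcal Y_v$, with the subspace $(s''\circ\pi)\odot\mathcal X_v$ and the signs $s'$. With probability at least $3/4$, the first term has absolute value at most $4\sqrt D\,\|z+\beta\|$ for all $a$.

For the second term, note that $\pi_*z=s''\odot\pi_*(s'\odot x)$. Condition on $s'$. Apply Lemma B.1 to $\mathcal Y_u$, with the subspace $\pi_*(s'\odot\mathcal X_v)$ and the signs $s''$. With probability at least $3/4$, the second term has absolute value at most $4\sqrt D\,\|\pi_*z+\beta'\|$ for all $a$.

Both bounds hold for at least half of the pairs $(s',s'')$. By Step 1, at least a quarter of all topics therefore satisfy
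$$|\langle a,c\rangle|\le\sqrt{32D}\,\|C^\top a\|\qquad\text{for all }a\in\mathbb R^D. \tag{7}$$

**Step 3: a direction that the hidden state does not see.** Fix a topic satisfying (7). Then $c$ is orthogonal to $\ker C^\top$. So $c=C\eta$ for some $\eta$ of the form $C^\top a_0$. By (7),
$$\|\eta\|^2=\langle a_0,c\rangle\le\sqrt{32D}\,\|\eta\| .$$
As a function of $\xi$, the hidden state is thus constant along the direction
$$n=(1,-\eta/K),\qquad\|n\|^2\le1+32D/K^2 .$$

**Step 4: no decoder recovers $t$.** Let $\rho(\xi)=\prod_i\nu(\xi_i)$. It is continuously differentiable on $\mathbb R^{2L+1}$ and has compact support. We have $\int\nu'=0$ and $\int_{-1}^1\nu'^2/\nu=\int_{-1}^115x^2\,dx=10$. Hence $\int(\partial_n\rho)^2/\rho=10\|n\|^2$.

Let $\hat t$ be any bounded measurable function of $h$. It is constant on each line in direction $n$, so $\int\hat t\,\partial_n\rho=0$. Integration by parts gives $\int t\,\partial_n\rho=-1$. By Cauchy–Schwarz,
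$$1=\Big(\int(\hat t-t)\,\partial_n\rho\Big)^2\le10\|n\|^2\ \mathbb E\big[(\hat t-t)^2\mid\omega\big].$$
This holds for at least a quarter of the topics, so
$$\mathbb E(\hat t-t)^2\ge\frac1{40\,(1+32D/K^2)}. \tag{8}$$

**Step 5: from estimation error to loss.** Let $p_+$ be the total probability that $g(h)$ gives to tokens with sign $+$. Define
$$S=2\,\mathbb E\big(p_+-\sigma(t)\big)^2 .$$
By data processing and Pinsker's inequality, $\mathcal E\ge S$. This holds whatever the value of the game.

Let $\hat t\in[-1,1]$ minimize $|\sigma(\hat t)-p_+|$. Since $\sigma'\ge1/6$ on $[-1,1]$,
$$|p_+-\sigma(t)|\ge|\sigma(\hat t)-\sigma(t)|\ge|\hat t-t|/6 .$$
Using (8) and $R=12K$,
$$\mathcal E\ge S\ge\frac1{720\,(1+4608D/R^2)}\ge3\cdot10^{-7}\min(1,R^2/D). \tag{9}$$
∎

### B.6 Theorem A.5

We use Corollary 1.4 of Dinur and Steurer (2014), which builds on Moshkovitz and Raz (2010):

> For every constant $c>0$, given a projection game of size $N$ with alphabet size at most $N$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-c}$.

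Take $c=4a+1$ and build the source of Theorem A.4. Since $V\le8N^3$, the smaller value is below $1/(2048D^4)$ for large $N$. Games with bounded $N$ or $V$ can be solved directly.

Suppose a training algorithm as in the statement exists, and put $\delta=10^{-7}\min(1,R^2/D)$. Run it on the source, rejecting if it does not return a valid head in time.

- If the game has value 1, then $S\le\mathcal E\le\delta$ with probability at least $2/3$.
- If the game has the smaller value, then $S\ge3\delta$ for every output, by (9).

The quantity $S$ is the mean of a variable in $[0,2]$, and $1/\delta\le\operatorname{poly}(V)$. Polynomially many samples of $(\omega,\xi)$ therefore separate the two cases with high probability.

Finite precision suffices for this sampling. Given $\omega$, each coordinate of $h$ is affine in $\xi$, with rational coefficients of polynomial length. It is thus either constant or has density at most $2^{\operatorname{poly}(V)}$. So polynomially many bits of $\xi$ determine the rounded $h$, except with exponentially small probability. We conclude that $\mathrm{NP}\subseteq\mathrm{BPP}$.

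For the first extension, we use the PCP theorem with $k$-fold parallel repetition (Raz, 1998). It reduces SAT instances of size $N$ to games of size $N^{O(k)}$ whose value is either 1 or at most $2^{-\Omega(k)}$. Take $k=\lceil(\ln N)^{1/\varepsilon}\rceil$. Then $V$ is quasi-polynomial in $N$, and $(\ln V)^{1-\varepsilon}=o(k)$. The smaller value is again below $1/(2048D^4)$, and the same argument runs in quasi-polynomial time.

For the second extension, the Projection Games Conjecture (Moshkovitz, 2015) implies NP-hardness of value 1 versus value $N^{-\Omega(1)}$, with polynomial size and alphabet. The same argument then covers $D\le V^c$ for a sufficiently small $c>0$. ∎
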